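# The Minimax Sample Size for Linear Hypotheses about Covariance Matrices in Balanced MANOVA Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $a$ groups of $n$ observations in dimension $d$, with arbitrary positive definite covariance matrices stacked into a vector $v$, and a hypothesis $Cv=\zeta$ of rank $m$. We determine how large $n$ must be to detect all alternatives at normal-theory Wald distance at least $\varepsilon$, for $\varepsilon\le 1/5$. For every $C$ and the least favourable $\zeta$, the answer is
$$n\asymp r(C)+\sqrt m/\varepsilon^2 .$$
Here $r(C)\le\min(m,d)$ is the rank of a Jacobian, and the constants do not depend on $a$, $d$ or $C$. For factorial contrasts the formula also holds at $\zeta=0$. It covers normal data and, more generally, errors whose quadratic forms have at most a given multiple of their normal-theory variance. For normal data, $r(C)$ is a sharp threshold whenever it dominates the second term. For normal data with $a$ fixed, $m=o(n^2)$ and $\limsup r(C)/n<1$, we also give a necessary and sufficient condition for the classical noncentral $\chi^2$ power to be attainable for all $\zeta$.

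## 1. Motivation and Introduction

Sattler, Bathke and Pauly (2019) treat many questions about covariance matrices as instances of one linear hypothesis $Cv=\zeta$. Their two statistics have opposite drawbacks. The ANOVA-type statistic is stable in small samples, but its power depends on the coordinates and on how the hypothesis is written. The Wald-type statistic is invariant, but it inverts an empirical $m\times m$ matrix and needs many observations. The authors point out that sample sizes have to be judged against the effective number of parameters under test, and they leave the high-dimensional case open. This raises a basic question: *for a given hypothesis matrix, how many observations does any test need in order to have Wald-type power?*

The classical theory (Anderson, 1973; Browne, 1984) keeps $d$ fixed. In growing dimension, Chen, Zhang and Zhong (2010) and Li and Chen (2012) constructed tests for particular hypotheses. The closest optimality results concern a completely specified matrix. For that hypothesis Cai and Ma (2013) found the minimax rate, and Hansen, Ploberger and Tong (2026) obtained a local power envelope, also allowing unknown scales.

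A general $C$, however, can leave most of the covariance matrix as a nuisance parameter. Regression shows that this matters: explained variance is much harder to estimate when the design covariance is unknown (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). We are not aware of a minimax theory for general $C$.

We show that the cost of the nuisance parameter is a single integer $r(C)$. On the one hand, a sample of order $r(C)+\sqrt m$ yields an adequate Wald weight matrix, even if it is much smaller than both $m$ and $d$. On the other hand, every hypothesis degenerates under changes of coordinates to a staircase pattern of matrix entries whose longest row has length $r(C)$. This limit gives lower bounds for all tests.

Section 2 introduces the model and Section 3 the statistic. Sections 4 and 5 contain the results on sample size and power. Proofs are collected in the appendix.

## 2. Statistical Model and Hypotheses

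We observe independent vectors
$$X_{it}=\mu_i+e_{it}\in\mathbb R^d,\qquad i=1,\dots,a,\quad t=1,\dots,n,$$
with unknown means. Within group $i$ the errors are centered and identically distributed, with covariance matrix $V_i\succ0$. For a given $K\ge1$ we assume

**(A)** $\operatorname{Var}(e_{i1}^\top Ae_{i1})\le 2K\operatorname{tr}(AV_iAV_i)$ for all $i$ and all symmetric $A$.

Normal errors satisfy (A) with $K=1$. Linear images of independent standardized variables with fourth moments at most $2K+1$ satisfy it as well. Nothing is assumed about the eigenvalues of $V_i$.

Let $v$ stack the vectors $\operatorname{vech}V_i$, and let $C=(C_1,\dots,C_a)$ have full row rank $m\geq1$. We test
$$\mathcal H_0:\ \theta:=Cv-\zeta=0 .$$
Throughout, $\zeta$ is *admissible*, which means that some positive definite matrices satisfy $\mathcal H_0$. For $w\in\mathbb R^m$, define symmetric matrices $A_i(w)$ by $w^\top C_i\operatorname{vech}V=\operatorname{tr}(A_i(w)V)$. The matrix $\Omega$ and the *Wald distance* $\delta$ are given by
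$$w^\top\Omega w=2\sum_i\operatorname{tr}\{(A_i(w)V_i)^2\},\qquad \delta^2=\theta^\top\Omega^{-1}\theta=\max_{w\ne0}\frac{(w^\top\theta)^2}{w^\top\Omega w}. \tag{2.1}$$
Under normality, $n\delta^2$ is the noncentrality parameter of the Wald-type statistic.

Put $\mathcal L_i=\{A_i(w):w\in\mathbb R^m\}$ and $\mathcal L_ix=\{Ax:A\in\mathcal L_i\}$. Our central quantity is
$$r=r(C)=\max_i\max_{x\in\mathbb R^d}\dim\mathcal L_ix\le\min(m,d). \tag{2.2}$$
The number $\dim\mathcal L_ix$ is the rank of the Jacobian of $x\mapsto C_i\operatorname{vech}(xx^\top)$. It is maximal for almost every $x$, so $r$ is easy to compute. Some examples follow.

(a) **Equal traces in $a$ groups:** $m=a-1$ and $r=1$.

(b) **Homogeneity of covariance matrices:** $m=(a-1)d(d+1)/2$ and $r=d$.

(c) **Equal diagonal elements in one group:** $m=r=d-1$.

(d) **Equal $d_1\times d_2$ cross-covariance blocks in two groups:** $m=d_1d_2$ and $r=d_1+d_2-1$.

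(e) **Equal traces, together with equal covariance matrices of $q<d$ selected variables, in two groups:** $m=q(q+1)/2+1$ and $r=q+1$, however large $d$ is.

## 3. The Test Statistic and its Weight Matrix

We first remove the means. For normal data we use the $n-1$ Helmert contrasts of each group. Under (A) we use the $\lfloor n/2\rfloor$ differences $(X_{i,2t}-X_{i,2t-1})/\sqrt2$. Both choices give independent centered vectors $Z_{it}$ with covariance $V_i$. The differences again satisfy (A), since their quadratic forms have variance at most $(K+1)\operatorname{tr}(AV_iAV_i)$.

The first $s$ vectors of each group give an unbiased estimator of $\Omega$:
$$w^\top\widehat\Omega w=\frac{2}{s(s-1)}\sum_i\sum_{t\ne t'\le s}\{Z_{it}^\top A_i(w)Z_{it'}\}^2 .$$
For the remaining $N$ indices put $Y_t=\sum_iC_i\operatorname{vech}(Z_{it}Z_{it}^\top)-\zeta$, and define
$$U(E)=\frac1{N-1}\sum_{t\ne t'}Y_t^\top EY_{t'},\qquad W=m+U(\widehat\Omega^{-1}).$$
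We reject for large $W$, and never when $\widehat\Omega$ is singular. Omitting the terms $t=t'$ follows Chen, Zhang and Zhong (2010). The statistic is unchanged if $(C,\zeta)$ is replaced by $(TC,T\zeta)$ with $T$ invertible.

**Theorem 1.** *Let $s\ge2$ and $m\le s^2$.*

*(a) Under (A), with $c_K=1944(2K+1)$ and $s\ge c_Kr$,*
$$P(\widehat\Omega\succeq\Omega/64)\ge1-12s^4e^{-s/c_K}.$$

*(b) There is a universal sequence $\eta_s\to0$ such that, for normal data and $s\ge r$,*
$$P\Big(\widehat\Omega\succeq\{(1-\sqrt{r/s})^4-\eta_s\}\,\Omega\Big)\ge1-\eta_s .$$

## 4. The Required Sample Size

Fix $\alpha\in(0,1/2)$. Let $n^*(C,\zeta,\varepsilon)$ be the smallest $n$ for which some level $\alpha$ test has power at least $1-\alpha$ whenever $\delta\ge\varepsilon$. Put
$$n^*(C,\varepsilon)=\sup_\zeta n^*(C,\zeta,\varepsilon).$$
This supremum is the relevant quantity when tests are inverted into a confidence region for $Cv$. Our results also apply to an individual $\zeta$ in three cases:

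- **(I)** $r\le\sqrt m/\varepsilon^2$.
- **(II)** The hypothesis is a factorial contrast: $C=H\otimes C_0$ with $H\mathbf 1_a=0$, and $\zeta=0$.
- **(III)** $a=1$, and some $x$ satisfies $C\operatorname{vech}(xx^\top)=0$ and $\dim\mathcal L_1x=m$.

Case (II) contains main effects and interactions of any linear features of the covariance matrices, and in particular examples (a), (b), (d) and (e). Example (c) belongs to case (III), with $x=\mathbf 1_d$.

**Theorem 2.** *There are constants $c,c'>0$, depending only on $\alpha$ and $K$, such that for all $a,d,C$ and $0<\varepsilon\le1/5$,*
$$c\Big(r+\frac{\sqrt m}{\varepsilon^2}\Big)\le n^*(C,\varepsilon)\le c'\Big(r+\frac{\sqrt m}{\varepsilon^2}\Big).$$
*This holds both in the normal model and in model (A), and a test based on $W$ attains the upper bound. In cases (I)–(III) the same bounds hold for $n^*(C,\zeta,\varepsilon)$.*

For normal data the constant in front of $r$ is one.

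**Theorem 3.** *Consider the normal model, and let $\eta>0$.*

*(a) If $n\le r-\sqrt{2m}-1$, there is a $\zeta$ for which every level $\alpha$ test has power at most $\alpha+\eta$ at some alternative with $\delta\ge1/2$. In cases (II) and (III) the given $\zeta$ has this property. In case (III), $n\le r-1$ suffices.*

*(b) For $0<\varepsilon\le1/5$, we have $n^*(C,\varepsilon)\le(1+\eta)r+c(\alpha,\eta)\sqrt m/\varepsilon^2$.*

*In particular, $n^*(C,\varepsilon)/r\to1$ whenever $\varepsilon\le1/5$ and $\sqrt m/\varepsilon^2=o(r)$.*

For instance, testing equality of $d$ variances in one group requires $n\asymp d+\sqrt d/\varepsilon^2$. With $n\le d-2$, no test has worst-case power above its level, even at distance $1/2$.

**Remark 1.** The term $r$ is the price of allowing all covariance matrices, and the least favourable ones are badly conditioned. If all eigenvalues lie between known positive constants, $\widehat\Omega$ can be replaced by the value of $\Omega$ at $V_i=I$. The argument of Section 7.2 then needs only $n\asymp\sqrt m/\varepsilon^2$.

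## 5. Power

We now ask when the unknown weight matrix costs no power at all. In this section $d$ and $C$ may vary with $n\to\infty$, and we assume

**(B)** The data are normal, $a$ is fixed, $m=o(n^2)$ and $\limsup r/n<1$.

Let $\beta^*(\zeta,\lambda)$ be the supremum, over level $\alpha$ tests, of the infimum of the power on $\{n\delta^2\ge\lambda\}$. The classical benchmark is
$$\beta_m(\lambda)=P\{\chi^2_m(\lambda)>\chi^2_{m;1-\alpha}\}.$$

The answer involves an iterated version of (2.2). For group $i$, start with $\mathcal L^{(0)}=\mathcal L_i$. As long as $\mathcal L^{(j-1)}\ne0$, choose a vector $u_j$ that maximizes $\dim\mathcal L^{(j-1)}u$ and is not a common zero of the quadratic forms in $\mathcal L^{(j-1)}$. Almost every vector qualifies. Set
$$r_{ij}=\dim\mathcal L^{(j-1)}u_j,\qquad \mathcal L^{(j)}=\{A\in\mathcal L^{(j-1)}:Au_j=0\}.$$
The $r_{ij}$ are nonincreasing in $j$ and sum to $\dim\mathcal L_i$. For any such choices, define
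$$m_{\rm eff}=m+\max_i\sum_j\frac{r_{ij}^2}{n-r_{ij}} .$$

**Theorem 4.** *Assume (B), and let $0<\lambda=O(\sqrt m)$.*

*(a) We have $\sup_\zeta\beta^*(\zeta,\lambda)\le\beta_m(\lambda)+o(1)$.*

*(b) If $m_{\rm eff}/m\to1$, there is a test with size $\alpha+o(1)$ and power at least $\beta_m(n\delta^2)-o(1)$, uniformly in $\zeta$ and the covariance matrices. If $r=o(n)$, one may reject when $W>\chi^2_{m;1-\alpha}$, with $r+\sqrt m=o(s)$ and $s=o(n)$.*

*(c) If $m\to\infty$, then*
$$\inf_\zeta\beta^*(\zeta,\lambda)\le\Phi\Big(\frac{\lambda}{\sqrt{2m_{\rm eff}}}-z_{1-\alpha}\Big)+o(1).$$

**Corollary 1.** *Assume (B), and let $\lambda\asymp\sqrt m$. Then $\beta^*(\zeta,\lambda)-\beta_m(\lambda)\to0$ uniformly in $\zeta$ if and only if $m_{\rm eff}/m\to1$.*

For the hypothesis of zero multiple correlation, $m_{\rm eff}=mn/(n-m)$. The bound in (c) then coincides with the limiting power of the $F$-test found by Zhong and Chen (2011).

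## 6. Conclusion & Outlook

For Wald-type power, the size of a covariance hypothesis is measured by two integers. The Jacobian rank $r$ determines when uniform detection becomes possible, and $\sqrt m$ determines the resolution beyond that point.

Three limitations remain. For an individual $\zeta$ outside cases (I)–(III), we prove the upper bound of Theorem 2 but only the lower bound $c\sqrt m/\varepsilon^2$. We do not know whether Theorem 4(c) is sharp for general $C$. Finally, for non-normal data our critical value is conservative and uses $K$.

## 7. Appendix

We write $\|\cdot\|$ for the Frobenius norm, $V=\bigoplus_iV_i$, and $\mathcal L=\{\bigoplus_iA_i(w)\}$. The space $\mathcal L$ has dimension $m$. Symmetric matrices are identified with quadratic forms. All lower bounds use normal data with zero means.

### 7.1 Proof of Theorem 1

Replace $Z_{it}$ by $V_i^{-1/2}Z_{it}$ and $A_i$ by $V_i^{1/2}A_iV_i^{1/2}$. This changes none of $r$, $\Omega$, $\widehat\Omega$, so we may take $V_i=I$. Suppose that, for each group and each fixed subspace $F$ of dimension at most $r$,
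$$\frac1s\sum_{t=1}^{s-1}(u^\top Z_{it})^2\ge\gamma|u|^2\quad\text{for all }u\in F \tag{7.1}$$
holds with probability at least $1-\pi$. Fix $\eta\in(0,1)$ and a group, and drop its index from $Z_{it}$.

Condition on $Z_t$ and apply (7.1) to the other $s-1$ vectors, with $F=\mathcal L_iZ_t$. A union bound over $t$ shows that, with probability at least $1-s\pi$,
$$\frac1{s(s-1)}\sum_{t\ne t'}(Z_{t'}^\top AZ_t)^2\ge\frac\gamma s\sum_t|AZ_t|^2=\gamma\sum_{j=1}^d\frac1s\sum_t(A_{\cdot j}^\top Z_t)^2 \tag{7.2}$$
for all $A\in\mathcal L_i$.

The $j$-th columns $A_{\cdot j}$ of the matrices in $\mathcal L_i$ also form a space of dimension at most $r$. Call $j$ bad if (7.1) fails on that space. For an orthonormal basis $(B^h)$ of $\mathcal L_i$, put $\omega_j=\sum_h|B^h_{\cdot j}|^2$. Then $|A_{\cdot j}|^2\le\omega_j\|A\|^2$ and $\sum_j\omega_j\le m$. By Markov's inequality, the bad $j$ have total weight at most $\eta$, except with probability $m\pi/\eta$. In that event the right side of (7.2) is at least $\gamma^2(1-\eta)\|A\|^2$.

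Thus the contributions of group $i$ satisfy $\widehat\Omega_i\succeq\gamma^2(1-\eta)\Omega_i$, except with probability $(s+m/\eta)\pi$. We have $\Omega_i\preceq\operatorname{tr}(\Omega^{-1}\Omega_i)\,\Omega$, and these traces sum to $m$. Markov's inequality, applied to the total weight of the failing groups, gives
$$P\{\widehat\Omega\succeq\gamma^2(1-\eta)^2\Omega\}\ge1-\frac m\eta\Big(s+\frac m\eta\Big)\pi .$$

For (a) we use Theorem 1.1 of Oliveira (2016). For $f$ i.i.d. isotropic vectors $z_t\in\mathbb R^r$ with $\mathbb E(u^\top z_t)^4\le h^2|u|^4$, it gives $f^{-1}\sum z_tz_t^\top\succeq I/2$ with probability at least $1-\pi$, provided $f\ge324h^2\{r+2\log(2/\pi)\}$. Condition (A) gives $h^2=2K+1$. Hence (7.1) holds with $\gamma=1/4$ and $\pi=2e^{-s/c_K}$. Take $\eta=1/2$.

For (b) we use Theorem II.13 of Davidson and Szarek (2001). For a standard Gaussian $f\times r$ matrix with $f\geq r$, each of the bounds
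$$\sigma_{\min}\ge\sqrt f-\sqrt r-x,\qquad\sigma_{\max}\le\sqrt f+\sqrt r+x \tag{7.3}$$
fails with probability at most $e^{-x^2/2}$. Take $\gamma=(\sqrt{s-1}-\sqrt r-s^{1/4})_+^2/s$, $\pi=e^{-\sqrt s/2}$ and $\eta=1/s$. ∎

### 7.2 The upper bounds in Theorems 2 and 3

The $Y_t$ are i.i.d. with mean $\theta$ and covariance $\Gamma\preceq K\Omega$. For normal data $\Gamma=\Omega$. For a fixed symmetric $E$, expansion around $\theta$ gives
$$\mathbb EU(E)=N\theta^\top E\theta,\qquad \operatorname{Var}U(E)=\frac{2N}{N-1}\operatorname{tr}\{(E\Gamma)^2\}+4N\theta^\top E\Gamma E\theta. \tag{7.4}$$

Choose $s=\lceil c_1(r+\sqrt m)\rceil$ under (A), and $s=\lceil(1+\eta)r+c_1\sqrt m\rceil$ under normality. For a large constant $c_1$, Theorem 1 gives $K\Omega\preceq\kappa\widehat\Omega$ with probability at least $1-\alpha/2$. Here $\kappa$ depends only on $K$ or on $\eta$, respectively. On this event, $W-m$ has conditional mean $\Lambda=N\theta^\top\widehat\Omega^{-1}\theta$ and conditional variance at most $4\kappa^2m+4\kappa\Lambda$. By Chebyshev's inequality, rejecting when $W-m>\kappa\sqrt{8m/\alpha}$ has level $\alpha$.

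For $\theta\neq0$ put $w=\Omega^{-1}\theta$. The Cauchy–Schwarz inequality gives
$$\theta^\top\widehat\Omega^{-1}\theta\ge\delta^2\,\frac{w^\top\Omega w}{w^\top\widehat\Omega w}. \tag{7.5}$$
Since $\widehat\Omega$ is unbiased, Markov's inequality yields $\Lambda\ge\alpha N\delta^2/4$ outside a further event of probability at most $\alpha/4$. If $\delta\ge\varepsilon$ and $N\ge c_2\sqrt m/\varepsilon^2$ with $c_2$ large, Chebyshev's inequality bounds the conditional probability of acceptance by $\alpha/4$. The test uses $2(s+N)$ observations per group under (A), and $s+N+1$ under normality. ∎

### 7.3 Proof of Theorem 4(b)

**Lemma 1.** *Let the data be normal, $N\to\infty$ and $\ell=N\delta^2$. Let the symmetric matrix $E$ be independent of the $Y_t$. Suppose that, for events $G$ determined by $E$ with $P(G)\to1$,*
$$\sup_{|u|=1}\mathbb E\big[1_G\,|(\Omega^{1/2}E\Omega^{1/2}-I)u|^2\big]\to0. \tag{7.6}$$
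*Then $U(E)=\ell+O_P(\sqrt{m+\ell})+o_P(\ell)$. If $\ell=O(\sqrt m)$, then $U(E)/\sqrt m$ and $(\chi_m^2(\ell)-m)/\sqrt m$ have the same limit laws along subsequences.*

*Proof.* We may take $\Omega=I$. By (7.4) and (7.6), $U(E)-U(I)=o_P(\sqrt m+\ell)$. Applying (7.4) to $U(I)$ gives the first claim.

For the second we use Lindeberg replacement, as Wang and Xu (2022) do for means. Replace the $Y_t$ one at a time by $N(\theta,I)$ vectors. The statistic $U(I)$ is affine in $Y_t$, with coefficient $g_t=\frac2{N-1}\sum_{t'\ne t}Y_{t'}$. Gaussian quadratic forms have kurtosis at most 15, so $\mathbb E\{u^\top(Y_t-\theta)\}^4\le15|u|^4$. With Minkowski's inequality this gives $\mathbb E|g_t|^3=O\{((\ell+m)/N)^{3/2}\}$ at every stage. For a function of $U(I)/\sqrt m$ with three bounded derivatives, the total replacement error is therefore $O(N^{-1/2})$.

For Gaussian $Y_t$ with sample covariance $S$, we have $U(I)=N|\bar Y|^2-\operatorname{tr}S$. Here $N|\bar Y|^2\sim\chi^2_m(\ell)$ and $\operatorname{tr}S=m+O_P(\sqrt{m/N})$. ∎

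To prove uniformity it suffices to treat arbitrary sequences of parameters. We pass to subsequences on which $m$ is constant or tends to infinity, and $n\delta^2/\sqrt m$ converges in $[0,\infty]$. All limit laws in Lemma 1 are continuous.

*The case $r=o(n)$.* Normalize $\Omega=I$ and put $E=\widehat\Omega^{-1}$. By Theorem 1(b), the event $G=\{\widehat\Omega\succeq\gamma I\}$ has probability tending to one for some $\gamma\to1$. On $G$, for a unit vector $u$,
$$u^\top Eu\ge2-u^\top\widehat\Omega u,\qquad |(E-I)u|^2\le1-(2-1/\gamma)\,u^\top Eu .$$
By unbiasedness, the supremum in (7.6) is at most $1-(2-1/\gamma)(2P(G)-1)\to0$. Lemma 1 now gives the claim for $W$.

*The general case.* If $m$ is bounded, then $r=o(n)$, so assume $m\to\infty$. Choose $\kappa\to0$ with $m_{\rm eff}-m=o(\kappa m)$. Restrict $w$ by requiring $A_i(w)u_j=0$ whenever $r_{ij}>\kappa n$, where the $u_j$ are those of group $i$. This defines a subhypothesis $(TC,T\zeta)$ of rank $m'$, with
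$$r(TC)\le\kappa n,\qquad m-m'\le a(m_{\rm eff}-m)/\kappa=o(m).$$
Let $W'$ be its statistic from the first case and $\delta'\le\delta$ its Wald distance. Put $\ell=n\delta^2$ and $\ell'=n\delta'^2$.

Now split the data again, with $s=\lfloor\rho n\rfloor$ and $\limsup r/n<\rho<1$. Define
$$D=\widehat\Omega^{-1}-T^\top(T\widehat\Omega T^\top)^{-1}T,\qquad R=\frac nN\,U(D).$$
Then $0\preceq D\preceq\widehat\Omega^{-1}$, and $D$ has rank $m-m'$. Theorem 1(b) and (7.4) give
$$R=n\theta^\top D\theta+O_P(\sqrt{m-m'+\ell}).$$
In particular, $R=o_P(\sqrt m)$ under $\mathcal H_0$.

For fixed $w\neq0$, the ratio $w^\top\widehat\Omega w/w^\top\Omega w$ is a U-statistic with mean one. Its kernel has second moment at most 9, so it tends to one in probability. By (7.5), $\theta^\top\widehat\Omega^{-1}\theta\ge(1-o_P(1))\delta^2$. Theorem 1(b), applied to $TC$, gives $T\widehat\Omega T^\top\succeq(1-o_P(1))T\Omega T^\top$. Together these yield
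$$R\ge\ell-\ell'-o_P(\sqrt m+\ell).$$

Reject when $W'+R>\chi^2_{m';1-\alpha}$. If $\ell=O(\sqrt m)$, Lemma 1 shows that $(W'-m'-\ell')/\sqrt{2m}$ is asymptotically standard normal, which gives the stated size and power. If $\ell/\sqrt m\to\infty$, then $W'+R-m'\ge\ell-o_P(\ell)$, and the power tends to one. ∎

### 7.4 The local lower bound and Theorem 4(a)

We use the second moment method (Ingster and Suslina, 2003; Cai and Ma, 2013). Fix $\zeta$, and choose coordinates in which $V=I$ satisfies $\mathcal H_0$. Let $\Delta$ be uniform on the sphere of radius $t$ in $\mathcal L$, where $t/(1+t)=\sqrt2\,\varepsilon$. For $\varepsilon\le1/5$ we have $t\le2\varepsilon\le 2/5$. By (2.1), the alternative $V=I+\Delta$ satisfies
$$\varepsilon\le\delta\le\varepsilon(1+t)/(1-t).$$

Let $L$ be the likelihood ratio of this mixture, and let $\Delta'$ be an independent copy of $\Delta$. A Gaussian integral and the exponential formula give
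$$\mathbb E_0L^2=\mathbb E\det(I-\Delta\Delta')^{-n/2}=\sum_{q\ge0}\frac1{q!}\sum_{\sigma\in S_q}\Big(\frac n2\Big)^{\operatorname{cyc}\sigma}\mathbb E\operatorname{tr}\{P_\sigma(\Delta\Delta')^{\otimes q}\}.$$
Here $P_\sigma$ permutes the tensor factors and $\operatorname{cyc}\sigma$ counts cycles. The series converges absolutely because $|\operatorname{tr}\{(\Delta\Delta')^j\}|\le t^{2j}$.

The matrix $B_q=\mathbb E\Delta^{\otimes q}$ is symmetric and $P_\sigma$ is orthogonal. The last expectation is therefore
$$\operatorname{tr}(P_\sigma B_q^2)\le\operatorname{tr}B_q^2=\mathbb E(\operatorname{tr}\Delta\Delta')^q .$$
Summing the series, we obtain
$$\mathbb E_0L^2\le\mathbb E(1-t^2\xi)^{-n/2}\le\mathbb E\exp\{\tfrac n2(t^2\xi+t^4|\xi|)\}, \tag{7.7}$$
where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^m$.

Since $\mathbb Ee^{x\xi}\le e^{x^2/2m}$, the right side of (7.7) tends to one as $nt^2/\sqrt m\to0$. The total variation distance is at most $\frac12(\mathbb E_0L^2-1)^{1/2}$. Hence
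$$n^*(C,\zeta,\varepsilon)\ge c(\alpha)\sqrt m/\varepsilon^2\quad\text{for every }\zeta. \tag{7.8}$$

For Theorem 4(a), take $\varepsilon^2=\lambda/n\to0$. Pass to a subsequence on which $\lambda/\sqrt m$ converges and $m$ is constant or tends to infinity. Let $J=U(\Omega_0^{-1})/\sqrt m$, computed from all $n$ observations, where $\Omega_0$ is the value of $\Omega$ at $V=I$.

By Lemma 1, $J$ has limit laws $Q_0$ under the null and $Q_1$ under the mixture. They are the limits of $(\chi^2_m-m)/\sqrt m$ and $(\chi^2_m(\lambda)-m)/\sqrt m$. The density $g=dQ_1/dQ_0$ is continuous and nondecreasing, and
$$\int g^2\,dQ_0=\lim\mathbb Ee^{\lambda\xi}.$$
For constant $m$, this is the second moment identity for a spherical mixture of Gaussian shifts. For $m\to\infty$, both sides equal $\lim e^{\lambda^2/2m}$.

By (7.7), $\limsup\mathbb E_0L^2\le\int g^2dQ_0$. With $g_b=\min(g,b)$, expanding the square gives
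$$\limsup\mathbb E_0\{L-g_b(J)\}^2\le\int(g-g_b)^2dQ_0 .$$
Letting $b\to\infty$ shows that the null law of $L$ converges to the law of $g$ under $Q_0$.

For every $b>0$, the power of a level $\alpha$ test against the mixture is at most
$$b\alpha+\mathbb E_0(L-b)_+=b\alpha+1-\mathbb E_0\min(L,b). \tag{7.9}$$
Take $b$ to be the upper $\alpha$-quantile of the limit law of $L$. Then (7.9) converges to the Neyman–Pearson power for $Q_0$ against $Q_1$, which is $\lim\beta_m(\lambda)$. ∎

### 7.5 Degeneration to a staircase

The next lemma is an elementary version, for quadrics, of passing to a generic initial ideal (Eisenbud, 1995, Chapter 15). Its first step is the argument of Flanders (1962).

Fix a group $i$ with $\mathcal L_i\ne0$. Write $r_1,\dots,r_k$ for its numbers $r_{ij}$, and put $q_j=j-1+r_j$. Let $\mathcal R$ consist of the elements of $\mathcal L$ whose $i$-th block vanishes.

**Lemma 2.** *We have $r_1=q_1\ge\dots\ge q_k\ge k$ and $k\le\sqrt{2m}$. There are invertible linear changes of the coordinates of group $i$, indexed by $M\to\infty$, under which $\mathcal L$ converges to $\mathcal S\oplus\mathcal R$, where*
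$$\mathcal S=\operatorname{span}\{x_jx_l:\ 1\le j\le k,\ j\le l\le q_j\}.$$

*Proof.* Put $F_j=\mathcal L^{(j-1)}u_j$, and choose $B_h\in\mathcal L^{(j-1)}$ such that the $B_hu_j$ form a basis of $F_j$. Let $A\in\mathcal L^{(j)}$ and $y\in\mathbb R^d$. By maximality, the vectors $B_h(u_j+ty)$ together with $A(u_j+ty)/t=Ay$ are linearly dependent for every $t\ne0$. Letting $t\to0$ gives $Ay\in F_j$. Hence $F_1\supseteq\dots\supseteq F_k$.

By symmetry of the matrices, $F_j$ is orthogonal to $u_1,\dots,u_{j-1}$. It is not orthogonal to $u_j$, because $u_j$ is not a common zero. Triangular elimination therefore gives $b_j\in F_j$ with $b_j^\top u_h=1_{\{j=h\}}$, and
$$F_j=\operatorname{span}(b_j,\dots,b_k)\oplus\big(F_j\cap\{u_1,\dots,u_k\}^\perp\big).$$
The second summands are nested. Choose a basis $b_{k+1},\dots,b_d$ of $\{u_1,\dots,u_k\}^\perp$ adapted to them. Then $F_j=\operatorname{span}(b_j,\dots,b_{q_j})$. This proves the ordering of the $q_j$, and it gives $m\ge\sum r_j\ge k(k+1)/2$.

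Use the coordinates $x_l=b_l^\top X$. For $j\le l\le q_j$, some $A\in\mathcal L^{(j-1)}$ has $Au_j=b_l$. Thus $\mathcal L$ contains a form
$$x_jx_l+(\text{a form in }x_{j+1},\dots,x_d\text{ and the other groups}).$$
These forms and a basis of $\mathcal R$ together form a basis of $\mathcal L$.

Substitute $M^{w_j}x_j$ for $x_j$, with $w_j=3^{k-j}$ for $j\le k$ and $w_j=0$ otherwise. Since $w_j>2w_{j+1}$ for $j\leq k$, the displayed form divided by $M^{w_j+w_l}$ tends to $x_jx_l$. ∎

**Transfer of priors.** In the $M$-th coordinate system, let $\zeta_M$ be the value of $Cv$ at $V=I$. The hypothesis then reads $P_M(V-I)=0$, where $P_M$ is the orthogonal projection onto the transformed $\mathcal L$. By Lemma 2, $P_M$ converges to the projection $P_\infty$ onto $\mathcal S\oplus\mathcal R$.

Suppose we have priors on the null and on $\{\delta>\varepsilon\}$ for the limiting hypothesis $P_\infty(V-I)=0$. At an arbitrarily small cost in total variation, restrict them to compact subsets of these sets. Replace each null matrix $V$ by $V-P_M(V-I)$. The new matrix satisfies the $M$-th hypothesis and tends to $V$ uniformly. The Wald distances also converge uniformly on compact sets. Hence, for fixed $n$ and large $M$, we obtain null and alternative priors for $(C,\zeta_M)$ whose mixtures are arbitrarily close to the original ones in total variation.

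### 7.6 Proof of Theorem 3(a) and of the lower bound in Theorem 2

We hide the signal with diffuse nuisance priors, in the spirit of the Hunt–Stein theorem. Nearly singular covariance matrices also drive the negative results of Preinerstorfer and Pötscher (2016) on autocorrelation-robust tests.

Choose a group with $r_1=r$, and put $q=q_1=r$. Then $n\le q-k-1$. In the limiting problem, let all variables be independent standard normal, except that
$$x_q=\phi x_1+\sum_{k<j<q}\nu_jx_j+g .$$
Here $g$ is an independent standard normal variable, and the $\nu_j$ have independent $N(0,b^2)$ priors. For $\phi=0$ the limiting hypothesis holds. For $\phi=1$, the form
$$A:\quad x_1\Big(x_q-\sum_{k<j<q}\nu_jx_j\Big) \tag{7.10}$$
belongs to $\mathcal S$. Its hypothesized mean is 0, its true mean is 1 and its variance is 3. Thus $\delta\ge1/\sqrt3>1/2$.

Write $\mathbf x_j\in\mathbb R^n$ for the data columns, and put $X=(\mathbf x_{k+1},\dots,\mathbf x_{q-1})$. Given all other columns, the mixture law of $\mathbf x_q$ is $N(\phi\mathbf x_1,I+b^2XX^\top)$. Almost surely $X$ has rank $n$, so $\mathbf x_1^\top(I+b^2XX^\top)^{-1}\mathbf x_1\to0$ as $b\to\infty$. The two mixtures therefore merge in total variation. Transferring the priors proves the first assertion.

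*Case (II).* Here $r(C)=r(C_0)$. Apply Lemma 2 to $C_0$ as a one-group hypothesis, and use the same coordinates in all groups. Choose $h$ in the row space of $H$ and a group $i$ with $h_i=1$. Give this group the priors above, restricted to compact sets and transferred. Give every other group the covariance matrix $V_\sigma-P_M(V_\sigma-I)$, where $V_\sigma=I_k\oplus\sigma^2I_{d-k}$. Note that $P_\infty(V_\sigma-I)=0$.

Under the null prior all groups have the same value of $C_0\operatorname{vech}V_i$, so $Cv=0$. Under the alternative, evaluate (2.1) at $\bigoplus_{i'}h_{i'}P_MA$, with $A$ from (7.10). As $M\to\infty$, the ratio tends uniformly to $1/(3+O(\sigma^2))$. Choose first $\sigma$ small and then $M$ large.

*Case (III).* Choose coordinates in which $I$ satisfies $\mathcal H_0$, the vector $x$ points along the first axis, and $\mathcal L_1x$ is spanned by axes $2,\dots,m+1$. This is possible because $x^\top Ax=0$ on $\mathcal L_1$. Rescale only the first coordinate by $M$. Then $\mathcal L$ converges to $\operatorname{span}\{x_1x_l:2\le l\le m+1\}$. Moreover $\zeta_M=\zeta$, because $C\operatorname{vech}(xx^\top)=0$. The construction above applies with $k=1$ and $q=m+1$, that is, for $n\le m-1=r-1$.

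*Theorem 2.* Taking $\eta<1-2\alpha$, we have shown $n^*>r-\sqrt{2m}-1$, both for the supremum over $\zeta$ and in cases (II) and (III). Together with (7.8) this gives the lower bound. In case (I), (7.8) alone suffices. ∎

### 7.7 Proof of Theorem 4(c) and Corollary 1

Apply Lemma 2 to a group attaining the maximum in $m_{\rm eff}$. Then $m_{\rm eff}=m_1+m_2\asymp m$, where
$$m_1=\sum_j\frac{nr_j}{n-r_j},\qquad m_2=\dim\mathcal R .$$
Pass to a subsequence on which $m_1/m_{\rm eff}$ converges and $\lambda/\sqrt{2m_{\rm eff}}\to\tau$. If $\tau=0$, part (a) gives the claim, so let $\tau>0$. Fix $\rho>1$ and put $\lambda_h=\rho\lambda m_h/m_{\rm eff}$ for $h=1,2$.

The spaces $\mathcal S$ and $\mathcal R$ concern different groups, so their squared Wald distances add. We use independent priors for them. A part with $m_h=o(m)$ is left unperturbed.

For $\mathcal R$, use the spherical prior of Section 7.4 with $\varepsilon^2=\lambda_2/n$. As shown there, its log likelihood ratio has null limit $N(-\tau_2^2/2,\tau_2^2)$, where $\tau_2^2=\lim\lambda_2^2/(2m_2)$.

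*The prior for $\mathcal S$.* For $2\le l\le q_1$, let $c_l$ count the $j<l$ with $x_jx_l\in\mathcal S$. These indices are $1,\dots,c_l$, and $c_l\le k=o(n)$. Put
$$f_l=n-(l-k-1)_+\asymp n,\qquad S=\sum_lc_lf_l^{-2}=\sum_{j=1}^k\sum_{l=j+1}^{q_j}f_l^{-2}.$$
We have $|f_l-(n-l+j)|\le k$ and $k=o(m)$. Comparing the inner sums with $\int_0^{r_j}(n-y)^{-2}dy$ gives $S\sim m_1/n^2$.

Let $x_l=g_l$ for $l=1$ and for $l>q_1$. Otherwise define recursively
$$x_l=\sum_{j\le c_l}\phi_{jl}x_j+\sum_{k<j<l}\nu_{jl}x_j+g_l .$$
The $g_l$ are independent standard normal variables. All coefficients have independent priors, with $\nu_{jl}\sim N(0,b_l^2)$. Under the null, $\phi=0$ and the limiting hypothesis holds. Under the alternative, $\phi_{jl}\sim N(0,\sigma_l^2)$ with $\sigma_l^2=\lambda_1/(nSf_l^2)$. The law of large numbers gives $|\phi|^2=(1+o_P(1))\lambda_1/n$, which tends to zero.

*Distance.* Put $\tilde x_l=x_l-\sum_{k<j<l}\nu_{jl}x_j$, so that $\tilde x_j=x_j$ for $j\le k$. The form $\sum\phi_{jl}x_j\tilde x_l$ is a combination of off-diagonal monomials of $\mathcal S$, so its hypothesized mean is zero. Its matrix $B$ in the variables $\tilde x$ has trace zero and $\|B\|^2=|\phi|^2/2$. Also $\operatorname{Cov}\tilde x=I+2B+O(|\phi|^2)$ in Frobenius norm. The mean and the variance of the form are thus both $(1+o_P(1))|\phi|^2$. Adding the two parts gives $n\delta^2>\lambda$ with prior probability tending to one.

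*Likelihood ratio.* Put $X_l=(\mathbf x_{k+1},\dots,\mathbf x_{l-1})$ and $H_l=(\mathbf x_1,\dots,\mathbf x_{c_l})$. Given the earlier columns, $\mathbf x_l$ is centered normal under both mixtures. Its covariance is $\Sigma_l=I+b_l^2X_lX_l^\top$ under the null, and $\Sigma_l+\sigma_l^2H_lH_l^\top$ under the alternative. Under the null, the log likelihood ratio is therefore
$$\frac12\sum_l\sum_{j\le c_l}\Big\{\frac{y_{jl}}{1+y_{jl}}\,\xi_{jl}^2-\log(1+y_{jl})\Big\}. \tag{7.11}$$
Here the $y_{jl}$ are the eigenvalues of $\sigma_l^2H_l^\top\Sigma_l^{-1}H_l$. Given the columns before $l$, the $\xi_{jl}$ are independent standard normal variables.

As $b_l\to\infty$, $\Sigma_l^{-1}$ tends to the projection $\Pi_l$ onto the orthogonal complement of the columns of $X_l$. Choose the $b_l$ successively so large that $\|H_l^\top(\Sigma_l^{-1}-\Pi_l)H_l\|\le1$ with null probability at least $1-n^{-2}$.

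Under the null, $H_l$ is standard Gaussian and independent of $\Pi_l$, which has rank $f_l$. By (7.3) and a union bound, $y_{jl}=(1+o_P(1))\sigma_l^2f_l$ uniformly in $j$ and $l$. In particular, all $y_{jl}$ are of order $m^{-1/2}$, and
$$\frac12\sum y_{jl}^2=(1+o_P(1))\frac{\lambda_1^2}{2n^2S}\ \xrightarrow{P}\ \tau_1^2:=\lim\frac{\lambda_1^2}{2m_1}.$$

The sum of the conditional means in (7.11) thus tends to $-\tau_1^2/2$. The sum of the conditional variances tends to $\tau_1^2$, and the sum of the conditional fourth central moments tends to zero. By the martingale central limit theorem, (7.11) converges in law to $N(-\tau_1^2/2,\tau_1^2)$.

The two parts are independent, and $\tau_1^2+\tau_2^2=\rho^2\tau^2$. By (7.9), the limiting power of any level $\alpha$ test against the mixture is at most $\Phi(\rho\tau-z_{1-\alpha})$. Transfer the priors for each $n$, with total variation error $o(1)$, and then let $\rho\downarrow1$. This proves (c).

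For Corollary 1, sufficiency follows from (a) and (b), after rescaling the test to have size at most $\alpha$. Conversely, suppose $m_{\rm eff}/m\ge1+c$ along a subsequence, for some $c>0$. Then $m\to\infty$ along it, so $\beta_m(\lambda)=\Phi(\lambda/\sqrt{2m}-z_{1-\alpha})+o(1)$. Since $\lambda\asymp\sqrt m$, the bound in (c) stays a fixed amount below this value. ∎
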